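# Hidden Players in Inverse Games: The Exact Size of a Universal Helmholtz–Hodge Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent methods for learning monotone games model the pseudogradient as a convex gradient plus a skew-symmetric linear map. Such a model has constant curl and therefore misses most games. We ask how many unobserved decision variables must be appended before it reproduces the equilibria of every strongly monotone Lipschitz game with $n\ge2$ observed variables. The answer is exactly $n$. Sufficiency follows from Fitzpatrick's representation and leads to a convex training program. Our main result is necessity: for every condition number above one, an open and dense set of games with $n$ scalar players requires $n$ hidden variables. For these games, all smaller models have a prediction error that no amount of data removes. The proof combines a minimum-rank formula with a conservation law for the hidden variables. Smooth games on small action sets need fewer: the sharp number is $n$ minus the dimension of the largest player.

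## 1. Introduction

An operator who sets prices in a multi-agent system would like to anticipate the resulting Nash equilibrium. Inverse game theory addresses this task by fitting a game to past prices and equilibria [3]. For the fitted game to be reliably solvable, its pseudogradient should be monotone. Mallick, Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico [1] ensure this through a model inspired by the Helmholtz–Hodge decomposition,
$$F(u)=\nabla\phi(u)+Su,\qquad \phi\text{ convex},\quad S^\top=-S. \tag{1}$$
Bemporad and Tatarenko [2] use the same structure. They show that it contains all monotone quadratic games but not all monotone games, because its curl is constant.

Consider, for instance, several households that respond to electricity tariffs and also trade with a storage aggregator whom the utility cannot observe. Even if the full game has the form (1), eliminating the aggregator's action generally leaves an operator of nonconstant curl. A modeler can exploit this effect by adding a fictitious unobserved player. How many decision variables must that player control for (1) to explain every strongly monotone game?

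Operators of the form (1) are known as Borwein–Wiersma decomposable [4, 5]. Representations of general monotone operators in doubled dimension go back to Krauss [6] and Fitzpatrick [7]; see also Ghoussoub [8]. Auxiliary variables also appear in the conic representations of Juditsky and Nemirovski [9] and in the universal nonexpansive networks of Murari, Furuya and Schönlieb [10]. These works construct representations, and our upper bound is a reformulation of Fitzpatrick's. To our knowledge, the least number of hidden variables has not been studied, and the only available obstruction, constancy of the curl, shows that at least one is needed. Our lower bounds borrow two ideas. One is to express the size of a lift as a rank, as Yannakakis [11] did for polytopes. The other comes from fluid mechanics, where a pair of Clebsch potentials is constant along vortex lines; see [12]. Our contributions are the following.

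(i) **Rank characterization.** The least number of hidden variables equals the minimum rank of an antisymmetric Nikaido–Isoda kernel (Proposition 3.2). Passing to limits of models does not reduce it (Lemma 3.3).

(ii) **Exact size of a universal model.** We show that $n$ hidden variables suffice (Proposition 3.4) and are generically necessary (Theorem 4.1). The lower bound allows nonsmooth, extended-valued potentials and arbitrarily large couplings. It implies that $n$ is the threshold for consistent prediction (Corollaries 3.6 and 4.4).

(iii) **Sharp local count.** If the pseudogradient is $C^{1,1}$, then $n-\max_i n_i$ hidden variables suffice on small balls, where $n_i$ is the dimension of player $i$. This is sharp for every partition into players (Theorem 5.1), and $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\partial\Phi$ for the convex subdifferential. Balls are closed and have positive radius. For $0<\mu<L$ and $X\subset\mathbb R^n$, the set $\mathcal M_{\mu,L}(X)$ consists of the $L$-Lipschitz maps $F:X\to\mathbb R^n$ with $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$. The space $C^{1,\alpha}$ consists of maps with $\alpha$-Hölder Jacobian. Powers of differential forms are exterior powers.

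## 2. Problem Description

Given a price signal $s\in\mathbb R^n$, each of $N\ge2$ players solves
$$\min_{u^i\in\mathcal U^i}\ J^i(u^i,u^{-i})+\langle s^i,u^i\rangle ,$$
where $\mathcal U^i\subset\mathbb R^{n_i}$ and $n=\sum_i n_i$. Put $\mathcal U=\prod_i\mathcal U^i$, $\bar n=\max_i n_i$ and $F=\mathrm{col}(\nabla_{u^i}J^i)_i$.

**Assumption 2.1 (Game and data).** Each $\mathcal U^i$ is a compact polytope with nonempty interior, and $F\in\mathcal M_{\mu,L}(\mathcal U)$. The observer knows $\mathcal U,\mu,L$ and sees pairs $(\tilde s_t,\tilde u_t)_{t=1}^T$. The signals are i.i.d. with law $\mathbb P$, and $\tilde u_t$ is the Nash equilibrium at $\tilde s_t$.

The equilibrium $u^*(s)$ is unique and is $(1/\mu)$-Lipschitz in $s$. When all players are scalar, every $F\in\mathcal M_{\mu,L}(\mathcal U)$ is a pseudogradient, as one sees by integrating its $i$th component in $u^i$.

**Definition 2.2 (Lifted model).** A *model with $k$ hidden variables* consists of a proper, lower semicontinuous convex function $\Phi$ on $\mathbb R^{n+k}$ and a skew-symmetric matrix $S$. Its observable graph is
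$$\mathcal G=\{(u,f):\ (f,0)\in\partial\Phi(w)+Sw\ \text{ for some }w=(u,z),\ z\in\mathbb R^k\}.$$
The model *predicts* $u\in\mathcal U$ at $s$ if some $(u,f)\in\mathcal G$ satisfies $\langle f+s,y-u\rangle\ge0$ for all $y\in\mathcal U$. It *represents* $F:X\to\mathbb R^n$ if $\mathcal G$ contains the graph of $F$. The least $k$ for which $F$ has a representation is denoted by $h(F)$.

The case $k=0$ is (1), and any model can be padded with unused variables. The graph $\mathcal G$ is monotone. By Minty's lemma, a model representing $F$ on $\mathcal U$ therefore predicts $u^*(s)$ and nothing else.

Section 3 characterizes $h$ and proves $h\le n$. Section 4 proves the matching lower bound, Section 5 treats small action sets, and Section 6 gives two examples.

## 3. Inverse Formulation with Hidden Variables

### 3.1 Rank characterization

The Nikaido–Isoda (NI) function $\Psi(u,v)=\sum_i[J^i(u)-J^i(v^i,u^{-i})]$ satisfies $-\Psi(u,v)\ge\langle F(u),v-u\rangle$. This inequality underlies the comparison of the NI and first-order losses in [1]. In two-player zero-sum games, $\Psi$ is also antisymmetric. We consider all functions with both properties.

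**Definition 3.1 (NI kernel).** An *NI kernel* of $F:X\to\mathbb R^n$ is an antisymmetric function $\Omega:X\times X\to\mathbb R$ with $\Omega(u,v)\ge\langle F(u),v-u\rangle$ for all $u,v$.

For antisymmetric $\Omega$, this condition is equivalent to
$$\big|\Omega(u,v)-\tfrac12\langle F(u)+F(v),v-u\rangle\big|\le\tfrac12\langle F(v)-F(u),v-u\rangle . \tag{2}$$
Let $\mathcal A_0$ be the space of finitely supported $a:X\to\mathbb R$ with $\sum_u a(u)=0$. Let $\mathcal A_1\subset\mathcal A_0$ be the subspace on which also $\sum_u a(u)u=0$. Write $\Omega(a,b)=\sum_{u,v}a(u)b(v)\Omega(u,v)$, and let $\operatorname{rk}\Omega$ be the rank of this bilinear form on $\mathcal A_1\times\mathcal A_0$.

**Proposition 3.2 (Rank formula).** For every nonempty $X\subset\mathbb R^n$ and monotone $F:X\to\mathbb R^n$,
$$h(F)=\min\{\operatorname{rk}\Omega:\ \Omega\text{ is an NI kernel of }F\}.$$

Unlike $\Phi$ and $S$, the kernel is bounded a priori by (2). This gives the following closure property.

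**Lemma 3.3 (Stability).** Let $X$ affinely span $\mathbb R^n$, and let $\mathcal G_j$ be the graphs of models with $k$ hidden variables. If $\operatorname{dist}((u,F(u)),\mathcal G_j)\to0$ for every $u\in X$, then $h(F)\le k$. In particular, the condition $h\le k$ is preserved by pointwise limits.

Both statements are proved in Appendix A.

### 3.2 Tractable formulation

The potential below is a rescaled, strongly convex version of the Fitzpatrick function [7].

**Proposition 3.4 (Universal model).** Let $X$ be nonempty and bounded, and let $F\in\mathcal M_{\mu,L}(X)$. Put $w_v=(v,F(v)/L)$ and $q(u,z)=\frac L2\langle u,z\rangle$. Then $F$ is represented by
$$\Phi(w)=\sup_{v\in X}\Big\{q(w)-q(w-w_v)+\frac\mu4\|w-w_v\|^2\Big\},\qquad S(u,z)=\frac L2(z,-u). \tag{3}$$
The potential is finite and $(\mu/2)$-strongly convex. In particular, $h(F)\le n$.

**Proof.** The function $q(w)-q(w-w_v)$ is the affine tangent of $q$ at $w_v$, which gives finiteness and strong convexity. For $u,v\in X$,
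$$q(w_u-w_v)\ge\frac\mu2\|u-v\|^2\ge\frac\mu4\|w_u-w_v\|^2 .$$
Hence the supremum at $w_u$ is attained at $v=u$, and $\nabla q(w_u)\in\partial\Phi(w_u)$. Finally, $\nabla q(w_u)+Sw_u=(F(u),0)$. ∎

The model (3) is itself a game. The observed players share the cost $\Phi+q$, and one hidden player chooses $z$ to minimize $\Phi-q$.

**Remark 3.5 (Smooth potentials).** By [13], values $\varphi_w$ and gradients $G_w$ on any set extend to a convex function with $M$-Lipschitz gradient if and only if
$$\varphi_w\ge\varphi_{w'}+\langle G_{w'},w-w'\rangle+\|G_w-G_{w'}\|^2/(2M)\quad\text{for all }w,w'.$$
The function $q-\frac\mu8\|\cdot\|^2$ has a $(3L/4)$-Lipschitz gradient, so the preceding proof verifies this condition on $\{w_v\}$ with $M=9L^2/(4\mu)$. Thus $\Phi$ can instead be chosen $(\mu/4)$-strongly convex with a $(5L^2/(2\mu))$-Lipschitz gradient.

To train the model, we minimize the first-order loss of [3]:
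$$\begin{aligned}\min_{f_1,\dots,f_T}\quad&\sum_{t=1}^T\max_{y\in\mathcal U}\langle f_t+\tilde s_t,\tilde u_t-y\rangle\\
\text{s.t.}\quad&\langle f_t-f_r,\tilde u_t-\tilde u_r\rangle\ge\mu\|\tilde u_t-\tilde u_r\|^2,\qquad \|f_t-f_r\|\le L\|\tilde u_t-\tilde u_r\|\quad\forall t,r.\end{aligned}\tag{4}$$
Dualizing the inner linear programs turns (4) into a second-order cone program. We apply (3) to the resulting map $\tilde u_t\mapsto f_t$ and denote the prediction by $\hat u_T(s)$.

### 3.3 Probabilistic performance guarantees

**Corollary 3.6 (Consistency).** Let Assumption 2.1 hold, with $\mathbb P$ supported in a cube of side $R$. For every integer $j\ge1$, with probability at least $1-j^n/(eT)$ over the data and a fresh signal $s$,
$$\|\hat u_T(s)-u^*(s)\|\le\frac{3R\sqrt n}{\mu j}.$$

**Proof.** The choice $f_t=F(\tilde u_t)$ shows that (4) has value zero, so $\hat u_T(\tilde s_t)=\tilde u_t$. By strong convexity, $\hat u_T$ is well defined and $(2/\mu)$-Lipschitz. The error is therefore at most $(3/\mu)\min_t\|s-\tilde s_t\|$. Divide the cube into $j^n$ equal subcubes, with probabilities $\pi_c$. The subcube of $s$ contains no training signal with probability $\sum_c\pi_c(1-\pi_c)^T\le j^n/(eT)$. ∎

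## 4. Lower Bound for Non-Quadratic Monotone Games

### 4.1 Necessity of $n$ hidden variables

In this section all players are scalar, so $F$ is an arbitrary strongly monotone operator.

**Theorem 4.1 (Exact size).** Let $n\ge2$, $0<\mu<L$ and $0<\alpha<1$.

(i) Let $F$ be smooth and strongly monotone on $\mathcal U$, let $B\subset\mathcal U$ be a ball, and let $\varepsilon>0$. There is a smooth $g$ supported in $B$, with $\|g\|_{C^{1,\alpha}}<\varepsilon$, such that $F+g$ is strongly monotone and $h((F+g)|_B)=n$.

(ii) The set $\{F:h(F)=n\}$ is open and dense in $\mathcal M_{\mu,L}(\mathcal U)$ for the uniform norm. It contains polynomial maps.

(iii) Some $F\in\mathcal M_{\mu,L}(\mathcal U)\cap C^{1,\alpha}$ satisfies $h(F|_B)=n$ for every ball $B\subset\mathcal U$.

The proof sorts models into finite-dimensional families and excludes them by perturbations with disjoint supports. A *type* is a triple $\tau=(m,V,S_0)$ consisting of an integer $m\ge0$, a subspace $V\subset\mathbb R^n$ and a skew-symmetric $n\times n$ matrix $S_0$. We say that $F$ *admits* $\tau$ on a set if it has an NI kernel there of the form
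$$\Omega(u,v)=\underbrace{\psi(v)-\psi(u)+\omega(\zeta(u),\zeta(v))}_{\Theta(u,v)}+\tfrac12\langle P(u)+P(v),v-u\rangle,\qquad P(u)-S_0u\in V^\perp. \tag{5}$$
Here $\omega$ is a skew form on $\mathbb R^{2m}$, and $\psi,\zeta,P$ are Borel maps into $\mathbb R,\mathbb R^{2m},\mathbb R^n$, respectively.

**Lemma 4.2 (Normal form).** If $F$ is continuous on a ball and $h(F)\le k\le n$, then $F$ admits a type with $\dim V=2m+n-k$.

For $k=n-1$, we thus need only consider types with $\dim V=2m+1$. They form a finite disjoint union of manifolds. Call such a type *regular for a matrix $M$* if the skew form
$$\sigma_\tau(v,v')=\langle(M-S_0)v,v'\rangle-\langle(M-S_0)v',v\rangle$$
has rank $2m$ on $V$, the largest possible.

**Lemma 4.3 (Excluding a type).** Let $F_0$ be affine with Jacobian $M$, and let $\tau_0$ be regular for $M$. Then $\tau_0$ has a neighborhood $\mathcal N$ with the following property. For every ball $B$ and every $\varepsilon>0$, there is a smooth $g$ supported in $B$, with $\|g\|_{C^{1,\alpha}}<\varepsilon$, such that $F_0+g$ admits no type in $\mathcal N$ on $B$.

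The lemmas are proved in Appendices B and D. It is essential that $\mathcal N$ does not depend on $B$ or $\varepsilon$.

**Proof of Theorem 4.1.** (i) We perturb $F$ three times.

First, use a cutoff at scale $\rho$ to replace $F$ by its affine Taylor polynomial near the center of $B$. The change is $O(\rho^{1-\alpha})$ in $C^{1,\alpha}$. Fix a small $\rho$, and let $M$ be the Jacobian on the affine region.

Second, let $\mathcal K_\delta$ be the finite set of skew-symmetric matrices whose entries above the diagonal lie in $\{0,\delta,\dots,n\delta\}$. Using fixed cutoffs inside the affine region, create for each $K\in\mathcal K_\delta$ a ball $B_K$ on which the operator is affine with Jacobian $M+K$. Choose these balls disjoint. The change is $O(\delta)$.

Every type with $\dim V=2m+1$ is regular for some $M+K$. Indeed, the determinant of the corresponding form on a fixed $2m$-dimensional subspace of $V$ is a polynomial of degree at most $2m<n$ in the entries of $K$. It is nonzero because a general $K$ can produce any skew form on that subspace. Hence it does not vanish on the whole grid.

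Third, for each $K$, cover the types regular for $M+K$ by countably many neighborhoods from Lemma 4.3. Enumerate all these neighborhoods as $\mathcal N_1,\mathcal N_2,\dots$. Choose disjoint balls $B_l$, each inside the corresponding $B_K$, and perturbations $g_l$ supported in $B_l$ that exclude $\mathcal N_l$. We can make $\sum_l\|g_l\|_{C^{1,\alpha}}$ arbitrarily small.

After adding $\sum_l g_l$, the operator admits no type with $\dim V=2m+1$ on $B$, since a kernel on $B$ restricts to each $B_l$. By Lemma 4.2, it has $h\ge n$ on $B$. By Lemma 3.3, the same holds after adding only some finite partial sum, which is smooth. Small perturbations preserve strong monotonicity, so Proposition 3.4 gives equality.

(ii) Openness follows from Lemma 3.3. For density, dilate $F$ slightly about an interior point, mollify, and mix in a small amount of the map $u\mapsto\frac{\mu+L}2u$. This approximates $F$ by a smooth member of $\mathcal M_{\mu',L'}(\mathcal U)$ with $\mu<\mu'<L'<L$. Now apply (i) with small $\varepsilon$. A sufficiently close polynomial $C^1$ approximation of the result remains in the open set.

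(iii) Take a small open neighborhood of $u\mapsto\frac{\mu+L}2u$ in the $C^{1,\alpha}$ closure of the smooth maps. For each ball $B\subset\mathcal U$ with rational center and radius, the condition $h(F|_B)=n$ is open by Lemma 3.3 and dense by (i). Baire's theorem concludes the proof. ∎

### 4.2 Consequences for prediction

**Corollary 4.4 (Irreducible error).** Let Assumption 2.1 hold and let $h(F)=n$.

(i) Some finite set of exact signal–equilibrium pairs is reproduced by no model with fewer than $n$ hidden variables.

(ii) Suppose the support of $\mathbb P$ contains $-F(\mathcal U)$. There is $\varepsilon_0>0$ such that every model with fewer than $n$ hidden variables, with probability at least $\varepsilon_0$, has no prediction within $\varepsilon_0$ of $u^*(s)$.

**Proof.** A model predicts an interior point $u$ at $s$ exactly when $(u,-s)\in\mathcal G$. If (i) failed, we could fit the pairs $(-F(u),u)$ on increasing finite subsets of $\operatorname{int}\mathcal U$ with dense union. Lemma 3.3 would give $h(F)\le n-1$.

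If (ii) failed, there would be models $\mathcal G_j$ with $n-1$ hidden variables that predict to within $1/j$ with probability above $1-1/j$. Fix $u\in\operatorname{int}\mathcal U$. Every neighborhood of $-F(u)$ has positive probability, so there are signals $s_j\to-F(u)$ with predictions $u_j\to u$. Eventually $u_j$ is interior, and then $(u_j,-s_j)\in\mathcal G_j$. Thus $\operatorname{dist}((u,F(u)),\mathcal G_j)\to0$. By continuity this extends to all $u\in\mathcal U$, contradicting Lemma 3.3. ∎

## 5. Smooth Games on Small Action Sets

For a fixed smooth game, the obstruction of Theorem 4.1 disappears on sufficiently small balls. The count then depends on how the variables are divided among the players.

**Theorem 5.1 (Local size).** Let the player dimensions $n_1,\dots,n_N$ be arbitrary.

(i) If the pseudogradient $F\in\mathcal M_{\mu,L}(\mathcal U)$ has a $\Lambda$-Lipschitz Jacobian, then $h(F|_B)\le n-\bar n$ for every ball $B\subset\mathcal U$ whose radius $\rho$ satisfies $\Lambda\rho\le\mu/2$.

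(ii) Write $j\not\sim l$ if coordinates $j$ and $l$ belong to different players, and let $p_j$ be the $j$th prime. For small $\varepsilon>0$, the map with components
$$F_j(u)=u_j+\varepsilon\sum_{l>j,\ l\not\sim j}p_j^{\,u_l} \tag{6}$$
is a strongly monotone pseudogradient with $h(F|_B)\ge n-\bar n$ for every ball $B\subset\mathcal U$.

The proof is in Appendix E. Theorem 4.1(iii) shows that the local bound fails for Hölder Jacobians of any exponent below one.

## 6. Illustrative Examples

### 6.1 A two-player game

Bemporad and Tatarenko [2, Remark 4.3] observe that $F(u)=(u_1+\sin u_2,\ u_2-\sin u_1)$ has nonconstant curl and so lies outside (1). On $[-2/5,2/5]^2$ we may take $\mu=0.9$ and $\Lambda=1$. By Theorem 5.1(i), this game needs exactly one hidden variable on the disc of radius $2/5$.

### 6.2 A small dataset that needs many hidden variables

For $n\ge3$, as few as $2n+2$ observations can force $n-1$ hidden variables. Let $Q=\operatorname{diag}(1,\dots,1,-1)$. Choose disjoint affine bases $X_+$ and $X_-$ of $\mathbb R^n$ on the quadric $\langle Qu,u\rangle=1$ such that $\pm\langle Q(u-v),u-v\rangle>0$ for distinct $u,v\in X_\pm$. They are obtained by slightly perturbing, within the quadric, distinct points of the equator $u_n=0$ and of the curve $(\cosh t,0,\dots,0,\sinh t)$.

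Set $F(u)=\pm Qu$ on $X_\pm$. This map is monotone, and the right side of (2) vanishes on $X_+\times X_-$. Hence every NI kernel equals $\langle Qu,v\rangle-1$ there.

For $x\in\mathbb R^n$, let $a_x^\pm\in\mathcal A_0$ be supported on $X_\pm$ with $\sum_u a_x^\pm(u)u=x$. Then
$$a_x^+-a_x^-\in\mathcal A_1,\qquad \Omega(a_x^+-a_x^-,a_x^-)=\langle Qx,x\rangle .$$
The kernel of the linear map $x\mapsto\Omega(a_x^+-a_x^-,\cdot)$ is thus a subspace of the null cone of $Q$, and has dimension at most one. Proposition 3.2 gives $h(F)\ge n-1$. By Lemma 3.3, the bound persists for the strongly monotone data $F(u)+\varepsilon u$ when $\varepsilon>0$ is small.

## 7. Conclusion

The convex-plus-skew model becomes universal for strongly monotone games in $n$ variables precisely when it has $n$ hidden variables. At that size it can be trained by cone programming, and below it the generic game with scalar players cannot be learned consistently. Two refinements remain open. The constant in Corollary 4.4 comes from compactness and is not explicit. Also, for a prescribed partition containing a non-scalar player, our results locate the global worst case only between $n-\bar n$ and $n$.

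## Appendix

### A. Proofs of Proposition 3.2 and Lemma 3.3

*From a model to a kernel.* Given a representation, choose for each $u\in X$ a point $w(u)=(u,z(u))$ as in Definition 2.2. Set
$$\Omega(u,v)=\Phi(w(v))-\Phi(w(u))+\langle Sw(u),w(v)\rangle. \tag{7}$$
This function is antisymmetric. The subgradient inequality for $(F(u),0)-Sw(u)\in\partial\Phi(w(u))$ says that it is an NI kernel. For $a\in\mathcal A_1$ and $b\in\mathcal A_0$,
$$\Omega(a,b)=\Big\langle S\Big(0,\sum_u a(u)z(u)\Big),\sum_v b(v)w(v)\Big\rangle. \tag{8}$$
Hence $\operatorname{rk}\Omega\le k$.

*From a kernel to a model.* Let $\operatorname{rk}\Omega=k$. Translations preserve both sides of the formula, so assume $0\in X$. The skew form $\Omega$ descends to $\mathcal A_0/\mathcal R$, where
$$\mathcal R=\{a\in\mathcal A_1:\Omega(a,b)=0\text{ for all }b\in\mathcal A_0\}.$$
The map $a\mapsto\sum_u a(u)u$ sends this quotient onto $\operatorname{span}X$, with kernel $\mathcal A_1/\mathcal R$ of dimension $k$. Identify the quotient with $\operatorname{span}X\times\mathbb R^k$ so that this map is the first projection. Extend the form to a skew form $\langle S\cdot,\cdot\rangle$ on $\mathbb R^{n+k}$.

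Let $w(u)=(u,z(u))$ be the class of $\delta_u-\delta_0$, where $\delta_u$ is the indicator of $u$. With $\psi(u)=\Omega(0,u)$, we have $\langle Sw(u),w(v)\rangle=\Omega(u,v)+\psi(u)-\psi(v)$. Following Rockafellar's construction [14], define
$$\Phi(w)=\sup_{u\in X}\{\psi(u)+\langle(F(u),0)-Sw(u),w-w(u)\rangle\}.$$
At $w(v)$, the term indexed by $u$ equals $\psi(v)+\langle F(u),v-u\rangle-\Omega(u,v)$. This is at most $\psi(v)$, with equality for $u=v$. Thus $\Phi$ is proper and $(F(v),0)-Sw(v)\in\partial\Phi(w(v))$. This proves Proposition 3.2.

*Stability.* Choose $(x_j(u),f_j(u))\in\mathcal G_j$ converging to $(u,F(u))$, with corresponding points $w_j(u)=(x_j(u),z_j(u))$. Define $\Omega_j$ by (7). Then
$$\Omega_j(u,v)\ge\langle f_j(u),x_j(v)-x_j(u)\rangle .$$
By antisymmetry, each sequence $\Omega_j(u,v)$ is bounded. The limit $\Omega$ along a free ultrafilter is an NI kernel of $F$.

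Fix an affine basis in $X$; its image under $x_j$ is eventually an affine basis. Any $a\in\mathcal A_1$ can therefore be modified on this basis to give $a_j\to a$ with $\sum_u a_j(u)=0$ and $\sum_u a_j(u)x_j(u)=0$. For finitely many $a^p\in\mathcal A_1$ and $b^r\in\mathcal A_0$, the computation (8) shows that $[\Omega_j(a_j^p,b^r)]_{p,r}$ has rank at most $k$. So does its limit. Hence $\operatorname{rk}\Omega\le k$. ∎

### B. Proof of Lemma 4.2

The set of $(u,z)$ with $(F(u),0)\in\partial\Phi(u,z)+S(u,z)$ is closed. By the Kuratowski–Ryll-Nardzewski selection theorem, $w(u)$ in (7) can be chosen Borel.

Put $\omega=\langle S\cdot,\cdot\rangle$. Split $\{0\}\times\mathbb R^k=Z_0\oplus Z_1$, where $Z_0$ is the kernel of the restriction of $\omega$ to this space. Then $\omega$ is nondegenerate on $Z_1$; write $\dim Z_1=2m$. Let $Y$ be a complement of $Z_0$ in the $\omega$-orthogonal complement of $Z_1$. The projection $Y\to\mathbb R^n$ has a linear inverse $\iota$. Decomposing $w(u)=\iota u+z_0(u)+\zeta(u)$ along $Y\oplus Z_0\oplus Z_1$ gives
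$$\omega(w(u),w(v))=\omega(\iota u,\iota v)+\omega(z_0(u),\iota v)-\omega(z_0(v),\iota u)+\omega(\zeta(u),\zeta(v)).$$
Define $S_0$ and $p$ by $\langle S_0u,x\rangle=\omega(\iota u,\iota x)$ and $\langle p(u),x\rangle=2\omega(z_0(u),\iota x)$. Then (7) has the form (5), with
$$P(u)=S_0u+p(u),\qquad \psi(u)=\Phi(w(u))-\tfrac12\langle p(u),u\rangle .$$
The values of $p$ span a space of dimension at most $k-2m$. Choose $V$ orthogonal to them, of dimension $2m+n-k$. ∎

### C. Auxiliary Lemma

Suppose an $\ell$-Lipschitz map $F$ admits $(m,V,S_0)$, and put $\tilde F(u)=F(u)-S_0u$. By (2) and (5),
$$\big|\Theta(u,v)-\tfrac12\langle\tilde F(u)+\tilde F(v),v-u\rangle\big|\le\tfrac\ell2\|v-u\|^2\qquad\text{whenever }v-u\in V. \tag{9}$$
For smooth $F$, the next lemma therefore applies to the form $\langle\tilde F,du\rangle$ on each affine slice parallel to $V$. It requires no continuity of $\zeta$.

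**Lemma C.1 (Conservation law).** Let $O\subset\mathbb R^d$ be bounded, open and convex, and let $\beta$ be a one-form that is smooth near $\overline O$. Let $\Theta$ have the form in (5), with Borel $\psi:O\to\mathbb R$ and $\zeta:O\to\mathbb R^{2m}$. Suppose
$$|\Theta(x,y)-\beta_x(y-x)|\le C\|y-x\|^2 .$$
Then $(d\beta)^{m+1}=0$. Moreover, $\psi$ and $\zeta$ can be chosen bounded without changing $\Theta$. For such a choice, $\zeta^i(d\beta)^m$ is closed in the sense of distributions for each component $\zeta^i$.

**Proof.** Fix $x_0\in O$. Replace $\zeta$ by $\zeta-\zeta(x_0)$ and $\psi$ by $\Theta(x_0,\cdot)$. This preserves $\Theta$ and makes both $\psi$ and $\omega(\zeta(x),\zeta(y))$ bounded. Within the span of the values of $\zeta$, project $\zeta$ along the kernel of the restricted form onto a complement. This again preserves $\Theta$. The form is now nondegenerate on the span of the values, so finitely many bounded functions $\omega(\zeta(x_i),\zeta(\cdot))$ are linear coordinates of $\zeta$. Thus $\zeta$ is bounded.

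Let $\psi_\varepsilon,\zeta_\varepsilon$ be the convolutions with a standard mollifier $\varrho_\varepsilon$, and put $\beta_\varepsilon=d\psi_\varepsilon+\omega(\zeta_\varepsilon,d\zeta_\varepsilon)$. By bilinearity,
$$\beta_\varepsilon(x)=\iint\varrho_\varepsilon(x-x')\,\nabla\varrho_\varepsilon(x-y')\,\Theta(x',y')\,dx'dy'.$$
Within distance $2\varepsilon$ of any $\bar x$, we have $\Theta(x',y')=\beta_{\bar x}(y'-x')+O(\varepsilon^2)$. The linear term contributes the constant $\beta_{\bar x}$. The remainder contributes $O(\varepsilon)$ to $\beta_\varepsilon$ and $O(1)$ to its derivatives. Hence, on compact subsets, $\beta_\varepsilon\to\beta$ uniformly and $d\beta_\varepsilon$ is bounded.

We now use the standard weak continuity argument for exterior products [15]. Induction with
$$(d\beta_\varepsilon)^{j+1}=d\big(\beta_\varepsilon\wedge(d\beta_\varepsilon)^j\big)$$
shows that $(d\beta_\varepsilon)^j\to(d\beta)^j$ locally in the weak-star topology of $L^\infty$.

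The form $d\beta_\varepsilon=2\zeta_\varepsilon^*\omega$ is pulled back from $\mathbb R^{2m}$. Consequently, $(d\beta_\varepsilon)^{m+1}=0$ and $d(\zeta^i_\varepsilon(d\beta_\varepsilon)^m)=0$. Both identities pass to the limit, the second because $\zeta_\varepsilon\to\zeta$ in $L^1_{\rm loc}$. ∎

### D. Proof of Lemma 4.3

The kernel of $\sigma_\tau|_V$ is a line. We perturb $F_0$ inside thin tubes, one of which is nearly parallel to that line, and show that the constraints at its two ends are incompatible.

*Step 1: Coordinates.* Put $\ell=\|M\|+1$. Choose orthonormal coordinates $(t,x)\in\mathbb R\times\mathbb R^{n-1}$ in which the kernel line of $\tau_0$ is spanned by $e_1=(1,0)$. For $\tau$ near $\tau_0$, the kernel line is spanned by $(1,\gamma_\tau)$ with $\|\gamma_\tau\|\le1$. Also, $V\cap\{t=0\}$ is the image of a linear isometry $E_\tau:\mathbb R^{2m}\to\mathbb R^{n-1}$, which we choose continuously in $\tau$.

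*Step 2: The perturbation.* Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one. Steps 3 and 4 will choose a neighborhood $\mathcal N$, a constant $c\in(0,1/2]$, and a smooth $H:\mathbb R^{n-1}\to\mathbb R$ supported in $\{\|y\|<4\}$. None of them will depend on the parameter $\eta\in(0,1)$ below.

Let $\Gamma_\eta$ be a maximal $c\eta$-separated subset of the unit ball of $\mathbb R^{n-1}$, and put $t_*=1+10/c$. Define
$$g_\eta(t,x)=\eta^2\chi(t)\sum_{\gamma\in\Gamma_\eta}H\Big(\frac{x-(t+t_*)\gamma}{\eta}\Big)e_1 .$$
For $t\ge-1$, the centers $(t+t_*)\gamma$ are at least $10\eta$ apart, so the summands have disjoint supports. It follows that $\|g_\eta\|_{C^j}=O(\eta^{2-j})$ for $j\le2$, and hence $\|g_\eta\|_{C^{1,\alpha}}=O(\eta^{1-\alpha})$. For small $\eta$, the map $F=F_0+g_\eta$ is $\ell$-Lipschitz.

Given $\tau$, choose $\gamma\in\Gamma_\eta$ so that $\theta=(\gamma_\tau-\gamma)/\eta$ satisfies $\|\theta\|\le c$. Consider the tube
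$$u(t,y)=(t,\ t_*\gamma+t\gamma_\tau+\eta y),\qquad -1<t<2,\quad\|y\|<5.$$
Only one summand meets it, and
$$g_\eta(u(t,y))=\eta^2\chi(t)H(y+t\theta)\,e_1. \tag{10}$$
All tubes and supports lie in a ball $B_*$ independent of $\eta$.

The substitution $F\mapsto\rho^{-1}F(u_0+\rho\,\cdot)$ preserves admitted types: rescale (5) by $\rho^{-2}$ and absorb the constant arising in $P$ into $\psi$. It also preserves $M$, and the constant term of $F_0$ plays no role below. It therefore suffices to exclude $\mathcal N$ on $B_*$ for all small $\eta$. Suppose that $F$ admits some $\tau\in\mathcal N$ there.

*Step 3: The case $m=0$.* Fix a unit vector $\nu\in\mathbb R^{n-1}$, and write
$$\Delta^3f=f(3\nu)-3f(2\nu)+3f(\nu)-f(0).$$
Choose $H$ with $\Delta^3H=10\ell$. For fixed $t$, let $v_j=u(t,j\nu)$ for $0\le j\le3$, and put
$$D_{ij}=\psi(v_j)-\psi(v_i)-\tfrac12\langle(F-P)(v_i)+(F-P)(v_j),v_j-v_i\rangle .$$
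By (2), $|D_{ij}|\le\frac\ell2(j-i)^2\eta^2$. All values of $F-P$ cancel in the identity
$$D_{03}-3D_{01}+3D_{12}-3D_{23}=-2\Delta^3\psi(u(t,\cdot)).$$
Hence $|\Delta^3\psi(u(t,\cdot))|\le\frac92\ell\eta^2$.

By (9), the derivative of $\psi$ along $(1,\gamma_\tau)$ exists and equals $\langle\tilde F,(1,\gamma_\tau)\rangle$. Integrate from $t=0$ to $t=1$ and apply $\Delta^3$, which removes the affine terms. Using (10), we obtain
$$\Big|\int_0^1\chi(t)\,\Delta^3H(\cdot+t\theta)\,dt\Big|\le9\ell .$$
At $\theta=0$ the integral equals $10\ell$. A sufficiently small $c$ therefore gives a contradiction, with $\mathcal N$ the neighborhood from Step 1.

*Step 4: The case $m\ge1$.* The map $(t,\xi)\mapsto u(t,E_\tau\xi)$ parametrizes part of a slice parallel to $V$ by the cylinder $O=(-1,2)\times\{\|\xi\|<5\}$. Pull back $\langle\tilde F,du\rangle$ and $\Theta$ to $O$, and divide both by $\eta^2$. Since $(1,\gamma_\tau)$ spans the kernel line, the resulting one-form $\beta$ satisfies
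$$d\beta=\sigma+d\mathcal H\wedge dt,\qquad \mathcal H(t,\xi)=\chi(t)H(E_\tau\xi+t\theta).$$
Here $\sigma(\xi,\xi')=\sigma_\tau((0,E_\tau\xi),(0,E_\tau\xi'))$ is nondegenerate.

Define the Hamiltonian vector field $Y$ by $\sigma(Y,\cdot)=d_\xi\mathcal H$, and let $\varphi_t$ be its flow from time zero. The field vanishes for $t\notin(0,1)$ and for $\|\xi\|\ge9/2$. Thus $(t,\xi)\mapsto(t,\varphi_t\xi)$ is a volume-preserving diffeomorphism of $O$.

The field $\partial_t+Y$ lies in the kernel of $d\beta$. Contracting $dt\wedge(d\beta)^m=dt\wedge\sigma^m$ with it gives
$$(d\beta)^m=\iota_{\partial_t+Y}(dt\wedge\sigma^m).$$
For the bounded $\zeta$ of Lemma C.1, the conservation law therefore reads $\partial_t[\zeta(t,\varphi_t\xi)]=0$ in distributions. Hence there are $t_0\in(-1,0)$ and $t_1\in(1,2)$ such that
$$\zeta(t_1,\varphi_1\xi)=\zeta(t_0,\xi)\quad\text{for almost every }\xi. \tag{11}$$

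For a closed polygon $\Pi=(\xi_1,\dots,\xi_r)$, with $\xi_{r+1}=\xi_1$, put
$$\mathsf A(\Pi)=\tfrac12\sum_j\sigma(\xi_j,\xi_{j+1}),\qquad \mathsf Q(\Pi)=\sum_j\|\xi_{j+1}-\xi_j\|^2 .$$
On the sections $t=t_0$ and $t=t_1$, the operator is affine. Summing (9) around $\Pi$ cancels $\psi$ and gives
$$\Big|\sum_j\omega(\zeta(t_i,\xi_j),\zeta(t_i,\xi_{j+1}))-\mathsf A(\Pi)\Big|\le\frac\ell2\mathsf Q(\Pi),\qquad i=0,1.$$
Apply this to $\Pi$ at $t_0$ and to the polygon $\varphi_1\Pi$ with vertices $\varphi_1\xi_j$ at $t_1$. By (11),
$$|\mathsf A(\Pi)-\mathsf A(\varphi_1\Pi)|\le\frac\ell2\big(\mathsf Q(\Pi)+\mathsf Q(\varphi_1\Pi)\big) \tag{12}$$
for almost every $\Pi$ with vertices in $\{\|\xi\|<5\}$. By continuity, (12) holds for all such polygons.

We now choose $H$ to violate (12) at $(\tau,\theta)=(\tau_0,0)$. Let $\Pi$ be a regular $r$-gon inscribed in the unit circle of a plane on which $\sigma\ne0$. As $r\to\infty$, $|\mathsf A(\Pi)|$ has a positive limit, whereas $\mathsf Q(\Pi)\le4\pi^2/r$. Fix $r$ with
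$$\tfrac34|\mathsf A(\Pi)|>\tfrac{5\ell}8\mathsf Q(\Pi).$$
The segments $[\xi_j/2,\xi_j]$ are disjoint, so we may choose $H$ with $H(E_{\tau_0}\xi)=-\frac12\sigma(\xi_j,\xi)$ near the $j$th segment. There $Y=-\frac12\chi(t)\xi_j$, so $\varphi_1\xi_j=\xi_j/2$ and (12) fails.

Both sides of (12) depend continuously on $(\tau,\theta)$ and do not otherwise involve $\eta$. The failure persists for $\tau$ in a neighborhood $\mathcal N$ and $\|\theta\|\le c$, for some $c>0$. This is the required contradiction. ∎

### E. Proof of Theorem 5.1

(i) Center $B$ at the origin. Write $u=(x,y)$, where $x$ is the action of a largest player, and let $F^1$ be the corresponding block of $F$. Define
$$\psi(x,y)=\int_0^1\langle F^1(tx,y),x\rangle\,dt .$$
Since $F^1$ is a gradient in $x$, we have $\nabla_x\psi=F^1$. Thus $P=F-\nabla\psi$ takes values in a subspace of dimension $n-\bar n$. Put
$$\Omega(u,v)=\psi(v)-\psi(u)+\tfrac12\langle P(u)+P(v),v-u\rangle .$$
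On $\mathcal A_1\times\mathcal A_0$, this equals $\frac12\langle\sum_u a(u)P(u),\sum_v b(v)v\rangle$. Its rank is therefore at most $n-\bar n$.

It remains to check (2), whose left side is the trapezoid error
$$\big|\psi(v)-\psi(u)-\tfrac12\langle\nabla\psi(u)+\nabla\psi(v),v-u\rangle\big| .$$
The affine Taylor polynomial of $F^1$ at the origin contributes a quadratic to $\psi$, for which this error vanishes. The remainder $R$ satisfies $\|DR\|\le\Lambda\rho$. Its contribution $\psi_R$ has
$$\nabla_x\psi_R=R,\qquad\nabla_y\psi_R=\int_0^1D_yR(tx,y)^\top x\,dt .$$
These maps are $\Lambda\rho$-Lipschitz and $2\Lambda\rho$-Lipschitz, respectively. For a Lipschitz function $f$ on $[0,1]$, the trapezoid error is $|\int_0^1(\frac12-t)f'(t)\,dt|\le\frac14\operatorname{Lip}f$. Hence our error is at most $\frac34\Lambda\rho\|v-u\|^2\le\frac\mu2\|v-u\|^2$. This proves (2), and Proposition 3.2 applies.

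(ii) The map (6) is a pseudogradient because the sum in $F_j$ involves only other players' actions. It is strongly monotone on $\mathcal U$ for small $\varepsilon$.

Let $\mathcal K$ be the span of the forms $du_l\wedge du_j$ with $l>j$ and $l\not\sim j$. The form $d\langle F,du\rangle$ takes values in $\mathcal K$, with coordinates $\varepsilon(\log p_j)p_j^{u_l}$. By unique prime factorization, distinct monomials in these coordinates are nonzero multiples of distinct exponentials of linear functions. They are thus linearly independent on every open set. Consequently, a polynomial on $\mathcal K$ that vanishes at all values of $d\langle F,du\rangle$ on $\operatorname{int}B$ is zero.

Let $k=h(F|_B)$, take a type from Lemma 4.2, and put $\sigma_0=d\langle S_0u,du\rangle$. Lemma C.1, applied to the slice through each interior point, gives
$$\operatorname{rank}\,(\kappa-\sigma_0)|_V\le2m$$
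for every value $\kappa$ of $d\langle F,du\rangle$ on $\operatorname{int}B$. This condition is given by polynomial equations, so it holds for every $\kappa\in\mathcal K$.

Choose $\kappa\in\mathcal K$ maximizing this rank, and let $V_0\subset V$ be the kernel of $(\kappa-\sigma_0)|_V$. Then $\dim V_0\ge n-k$. For $\kappa'\in\mathcal K$, the Schur complement of $(\kappa+t\kappa'-\sigma_0)|_V$ on $V_0$ is $t\kappa'|_{V_0}+O(t^2)$. Maximality forces it to vanish for small $t$. Hence $du_l\wedge du_j=0$ on $V_0$ whenever $l\not\sim j$.

Consider the coordinates that do not vanish identically on $V_0$. If they all belong to one player, then $\dim V_0\le\bar n$. Otherwise they are all proportional on $V_0$, and $\dim V_0=1$. In either case, $n-k\le\bar n$. ∎
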